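# Minimax regret for truncated importance sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Truncating importance weights at $n^{1/2}$, for a sample of size $n$, is a common default. We determine how closely a rule chosen before sampling can track the oracle threshold. Risk is the worst mean squared error over a class of integrands, and regret is the largest ratio of risk to oracle risk over all target and proposal densities. For bounded integrands, the smallest regret of any fixed transformation of the weights is asymptotically $n^{1/4}/\sqrt{32}$. It is attained by harmonic truncation at level $\sqrt2\,n^{3/4}$, whereas truncation at $n^{1/2}$ has regret of order $n^{1/2}$. Given an independent pilot sample of size $k\le n$, the smallest regret for bounded integrands has order $(n/k)^{1/4}$. This requires the normalizing constant of the weights: among scale equivariant rules, the optimum is asymptotic to $n/(ek)$ as $k$ and $n/k$ grow. Matching upper and lower bounds are also found for integrands with $p\ge2$ moments.

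Key Words: Monte Carlo; Oracle truncation; Lower bound; Pilot sample.

## 1 Introduction

Let $f$ and $g$ be probability densities on a Euclidean space, with $f=0$ wherever $g=0$, and let $w=f/g$. Given independent draws $X_1,\dots,X_n$ from $g$, with weights $w_i=w(X_i)$, we consider estimating $H=E_f[h(X)]$ by

$$H_n^\psi=\frac1n\sum_{i=1}^n h(X_i)\psi(w_i).\tag{1}$$

Ordinary importance sampling takes $\psi(w)=w$, and *hard truncation* takes $\psi(w)=w\wedge\tau$. Ionides (2008) recommended $\tau=n^{1/2}$ for general use and compared it with the oracle threshold, which minimizes the unknown mean squared error. He also suggested softening the truncation, and calibrating a threshold on $k$ initial draws before multiplying it by $(n/k)^{1/2}$. We find how much can be achieved by each of these approaches.

Fix $2\le p\le\infty$ and let $\|\cdot\|_p$ be the norm of $L^p(f)$. Since one set of weights is meant to serve many integrands, we define the risk and the oracle risk by

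$$r(\psi)=\sup_{\|h\|_p\le1}E\big[(H_n^\psi-H)^2\big],\qquad r^*=\inf_{0\le\tau\le\infty}r(\,\cdot\wedge\tau).$$

The *regret* of a rule is the supremum of $r(\psi)/r^*$ over all pairs $(f,g)$. The consistency theory of Ionides (2008) concerns $p=2$, and his main rate calculations concern $p=\infty$.

Oracle truncation goes back at least to Searls (1966); see also Rivest and Hurtubise (1995). For bandits with bounded rewards and known weights, Ma et al. (2022) showed that an optimally tuned estimator of truncation type is minimax up to constants. They also used a ratio of risks to measure the cost of an unknown proposal. Orenstein (2022) and Su et al. (2020) obtained oracle inequalities, holding with high probability, for thresholds selected from the whole sample by Lepski's method. Vehtari et al. (2024) modify the largest weights using a fitted Pareto tail. The *harmonic truncation*

$$\psi(w)=\frac{w}{1+w/\tau}$$

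was studied, up to a constant factor, by Metelli et al. (2021), who tuned it using the second moment of the weights. It is related to the implicit exploration of Kocák et al. (2014). To our knowledge, the optimal regret of fixed or pilot-calibrated rules has not been determined, even in order of magnitude.

Section 2 collects bounds on bias and variance. Section 3 finds the optimal regret of a fixed rule, including its asymptotic constant. The best truncation level grows as $n^{1/2}$ for $p=2$ and as $n^{3/4}$ for $p=\infty$. Section 4 treats pilot samples, where knowing that the weights have mean one makes a polynomial difference. Section 5 considers rules that inspect the main sample. Section 6 shows that, for bounded integrands, an exponent near $3/4$ is also best for fixed problems with power tails. Section 7 discusses limitations, and the longer proofs are in the appendices.

## 2 Bias and variance relative to the oracle

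Set $q=p/(p-1)\in[1,2]$ and $\theta=1-q/2\in[0,1/2]$, with $q=1$ when $p=\infty$. We use the convention $0^0=1$, and write $f(G)$ and $g(G)$ for the probabilities of a set $G$.

Let $u(x)$ be any function with $0\le u\le w$, and let $R$ be the risk of $n^{-1}\sum_i h(X_i)u(X_i)$. All our upper bounds on regret are proved relative to an arbitrary such $R$. They therefore hold even if the oracle may use soft truncation. Put $d=w-u$ and

$$b=\sup_{\|h\|_p\le1}E_g[d|h|],\qquad V=\sup_{\|h\|_p\le1}E_g[u^2h^2].$$

Since $g$ has no atoms, the signs of any $h$ can be changed so that $E_g[uh]=0$. Hence

$$\max(b^2,V/n)\le R\le b^2+V/n.\tag{2}$$

To bound biases, let $0\le v\le1$ and $\|h\|_p\le1$. Writing $w=d+u$ and using the Cauchy–Schwarz inequality gives

$$E_f[v|h|]\le b+(VE_g[v^2])^{1/2}\le R^{1/2}\big\{1+(nE_g[v^2])^{1/2}\big\}.\tag{3}$$

Taking $v=1_G$ and $h=f(G)^{-1/p}1_G$, we obtain

$$f(G)^{1/q}\le R^{1/2}\big\{1+(n\,g(G))^{1/2}\big\}.\tag{4}$$

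With $G$ the whole space, this shows that $R\ge1/(4n)$. By Hölder's inequality, the absolute bias of hard truncation at $\tau$ is at most $f(w>\tau)^{1/q}$, so it is also controlled by (4).

To bound variances, suppose that $0\le\psi(w)\le w$ and $\psi(w)^2\le Tw$. Let $D=\{d>u\}$ and $b_D=\sup_{\|h\|_p\le1}E_g[d|h|1_D]\le b$. Outside $D$ we have $\psi\le2u$. On $D$ we have $\psi=\psi u/w+\psi d/w\le u+(Td)^{1/2}$. Since $h^2=|h|^{2\theta}|h|^q$ and $d\le w$, Hölder's inequality gives $E_g[dh^21_D]\le b_D^{2\theta}$. Minkowski's inequality now yields

$$\big(E_g[\psi^2h^2]/n\big)^{1/2}\le2R^{1/2}+\big(Tb_D^{2\theta}/n\big)^{1/2}\le2R^{1/2}+\big(TR^\theta/n\big)^{1/2}.\tag{5}$$

For lower bounds, note that every distribution on $[0,\infty)$ with mean one is a possible distribution of $w$: take $g$ uniform on $[0,1]$ and $f$ the quantile function. Suppose that $w=a$ on a set $G$ with $f(G)=B$ and $g(G)=\pi=B/a$. Take $h=B^{-1/p}1_G$ and put $s=\psi(a)/a$. Then $H=B^{1/q}$, and $H_n^\psi$ is $sH/(n\pi)$ times a binomial variable. Thus

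$$E\big[(H_n^\psi-H)^2\big]=B^{2/q}\Big\{(1-s)^2+s^2\,\frac{1-\pi}{n\pi}\Big\}.\tag{6}$$

A weight should be kept if $n\pi$ is large and discarded if $n\pi$ is small. Our lower bounds confront a rule with both possibilities, in the spirit of the two-point arguments of Brown and Low (1996).

## 3 Optimal fixed rules

A *fixed rule* is any measurable real function $\psi$, depending only on $n$ and $p$. Define

$$c_p=\big\{\theta^\theta(1-\theta)^{1-\theta}\big\}^{1-2/p},\qquad \lambda_n=c_p^{-1/2}\,n^{1-q/4},\qquad \rho_n=\frac{n}{4\lambda_n}.$$

For $p=\infty$, these are $\lambda_n=\sqrt2\,n^{3/4}$ and $\rho_n=n^{1/4}/\sqrt{32}$. For $p=2$, they are $\lambda_n=n^{1/2}$ and $\rho_n=n^{1/2}/4$. The two results of this section are proved in Appendix A.

**Theorem 1.** *Let $2\le p\le\infty$.*

*(i) Every fixed rule has regret at least $(1-2/\lambda_n)\rho_n$.*

*(ii) Harmonic truncation at $\lambda_n$ has regret $(1+o(1))\rho_n$ as $n\to\infty$.*

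*(iii) Hard truncation at any sequence $\tau_n\to\infty$ has regret*

$$(1+o(1))\max\Big\{\frac{4n}{27\tau_n},\ \frac{n\tau_n}{\lambda_n^2}\Big\}.$$

The best hard threshold is therefore asymptotic to $(4/27)^{1/2}\lambda_n$, or about $0.544\,n^{3/4}$ for bounded integrands. Soft truncation can reduce its regret by a limiting factor of $8/\sqrt{27}\approx1.54$, and by no more. The threshold $n^{1/2}$ has the optimal order when $p=2$. For every $p>2$ its regret is asymptotic to $4n^{1/2}/27$, which exceeds the optimum by a power of $n$.

The oracle of Ionides (2008) is allowed to depend on $h$. For nonnegative bounded integrands, the same constant governs comparison with that oracle, once we allow an additive error $1/n$. Write $r_h$ for the mean squared error at a given $h$, and $r_h^*=\inf_\tau r_h(\,\cdot\wedge\tau)$.

**Theorem 2.** *Let $p=\infty$ and let $\psi$ be harmonic truncation at $\lambda_n$. For all $n$, $f$, $g$ and $0\le h\le1$,*

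$$r_h(\psi)\le\big(\rho_n^{1/2}+\sqrt3\big)^2\,(r_h^*+1/n).$$

*No fixed rule satisfies this inequality for all such $f$, $g$, $h$ with a factor smaller than $(1-1/\lambda_n)\rho_n$.*

At $n=10^6$ the factor is below $17$. For hard truncation at $n^{1/2}$, taking $B=1$ and $a=3n^{1/2}$ in (6) shows that the corresponding factor is at least $148$.

## 4 Truncation selection via a pilot sample

A *pilot rule* observes the pairs $(h(X),w(X))$ at $k$ draws from $g$, where $1\le k\le n$. It then chooses a real function $\psi$, possibly at random, and applies (1) to $n$ fresh draws. Its risk includes the expectation over the pilot. Call the pilot weights $W_1,\dots,W_k$, and define

$$Z=\Big(k-\sum_{j=1}^kW_j\Big)_++\Big(\sum_{j=1}^kW_j^2\Big)^{1/2},\qquad \rho_{n,k}=\min\Big\{\Big(\frac{n^q}{k}\Big)^{1/4},\ \frac nk\Big\}.$$

The first term of $Z$ measures the target mass that the pilot has missed. Bottou et al. (2013) used such a shortfall to bound the bias of truncation. Here it sets the scale of the threshold. Proofs for this section and the next are in Appendix B.

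**Theorem 3.** *Let $2\le p\le\infty$. Every pilot rule has regret at least $\rho_{n,k}/576$. If $(n^q/k)^{1/4}\le n/k$, hard truncation at $\hat\tau=nZ/(k\rho_{n,k})$ has regret at most $36\rho_{n,k}$.*

For bounded integrands the condition always holds, and the rule is

$$\hat\tau=Z\,(n/k)^{3/4}.$$

For $p<\infty$, the remaining values of $k$ are covered by the rule in Theorem 4 below. The optimal regret therefore has order $\rho_{n,k}$ in all cases.

A pilot rule is *scale equivariant* if multiplying the pilot weights by $c>0$ changes $\psi(\cdot)$ to $c\psi(\cdot/c)$. For a hard threshold, this means that the threshold is multiplied by $c$. Equivariance is natural when the weights are known only up to a constant, as in likelihood estimation. It holds for multiples of the pilot mean, of a pilot quantile, or of the minimum unbiased risk threshold of Ionides (2008). Set

$$\gamma_k=\max_{0\le\pi\le1}\pi(1-\pi)^k=\frac{k^k}{(k+1)^{k+1}},$$

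which lies between $1/\{e(k+1)\}$ and $1/(ek)$.

**Theorem 4.** *Let $2\le p\le\infty$. Every scale equivariant pilot rule has regret at least $n\gamma_k$. Hard truncation at $\hat\tau=(n/k)^{1/2}\max_jW_j$ has regret at most $n\gamma_k+C(n/k)^{3/4}$, where $C$ is an absolute constant.*

Thus square root extrapolation, applied to the pilot maximum, is asymptotically minimax among equivariant rules as $n/k\to\infty$. For bounded integrands, knowledge of the normalizing constant reduces the optimal regret from order $n/k$ to its fourth root.

The reason is a prediction bound. If an equivariant pilot rule chooses a finite threshold, a new weight can exceed it with probability of order $1/k$, however much the threshold has been inflated. In contrast, Proposition 2 in Appendix B shows that a new weight exceeds $AZ$ with probability at most $6/(Ak)$, for every $A\ge1$.

## 5 Truncation selection within the main sample

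One might divide the sample into batches, truncate each batch adaptively, and average the results. The lower bound of Theorem 3 extends to such procedures. Bounded regret becomes possible when a weight may be compared with a positive fraction of the sample. Risk and regret are defined as before.

**Theorem 5.** *Let $2\le p\le\infty$.*

*(i) Consider $n^{-1}\sum_i s_iw_ih(X_i)$, where $s_i\in[0,1]$ depends only on $w_i$ and the pairs $(h(X_j),w_j)$ at a prespecified set of at most $k$ other draws. Its regret is at least $\rho_{n,k}/1728-1$. When $p=\infty$, $s_i$ may also depend on $h(X_i)$.*

*(ii) Truncating each $w_i$ at $\max_{j<i}w_j$, and $w_1$ at zero, has regret at most $49$.*

## 6 A toy example

The least favorable problems above have discrete weights and vary with $n$. We now consider fixed problems, with $p=\infty$. Say that $(f,g)$ has *index* $\alpha>0$ if $w(X)$ has a density under $g$ equal to $z^{-2-\alpha+o(1)}$ as $z\to\infty$. Ionides (2008, Section 6) showed that a standard normal target with an $N(0,\sigma^2)$ proposal, $\sigma<1$, has index $\sigma^2/(1-\sigma^2)$. Put

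$$\beta^*=\frac{3+2\sqrt2}{8}\approx0.729,\qquad \ell^*=\frac{3-2\sqrt2}{4}\approx0.043.$$

**Theorem 6.** *Let $p=\infty$. For each pair with an index, hard truncation at $n^{\beta^*}$ has $r/r^*\le n^{\ell^*+o(1)}$. Conversely, fix two pairs with indices $3-2\sqrt2$ and $4\sqrt2-5$. For any sequence of fixed rules, the larger of the two ratios $r/r^*$ is at least $n^{\ell^*-o(1)}$. Hard truncation at $n^{1/2}$ has $r/r^*=n^{4\ell^*+o(1)}$ at index $\sqrt2-1$.*

*Proof.* For $u=w\wedge\tau$, integration gives $b=\tau^{-\alpha+o(1)}$ and $V=\tau^{(1-\alpha)_++o(1)}$. Let $\tau=n^\beta$ with $1/2\le\beta<1$. If $\alpha\ge1$, then (2) and $r^*\ge1/(4n)$ give $r/r^*=n^{o(1)}$. If $\alpha<1$, then (2) gives $r^*=n^{-2\alpha/(1+\alpha)+o(1)}$, and the exponent of $r/r^*$ is

$$\max\Big\{2\alpha\Big(\frac1{1+\alpha}-\beta\Big),\ (1-\alpha)\Big(\beta-\frac1{1+\alpha}\Big)\Big\}.$$

The first term comes from bias, and has maximum $2(1-\sqrt\beta)^2$ at $1+\alpha=\beta^{-1/2}$. The second comes from variance, and has maximum $(\sqrt{2\beta}-1)^2$ at $1+\alpha=(2/\beta)^{1/2}$. At $\beta=\beta^*$ both maxima equal $\ell^*$, and they occur at $\alpha_1=3-2\sqrt2$ and $\alpha_2=4\sqrt2-5$ respectively. At $\beta=1/2$ the first equals $4\ell^*$, and occurs at $\sqrt2-1$.

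For the converse, let $a=n^{\beta^*}$. One of the inequalities $\psi(z)\le z/2$ and $\psi(z)>z/2$ holds on a subset of $[a,2a]$ with Lebesgue measure at least $a/2$. Let $h$ indicate that $w$ lies in this subset. In the first case, the absolute bias at index $\alpha_1$ is at least $a^{-\alpha_1-o(1)}$. In the second, the variance at index $\alpha_2$ is at least $a^{1-\alpha_2-o(1)}/n$. Either gives a ratio of at least $n^{\ell^*-o(1)}$. □

In the normal example, the two problems that no fixed rule can handle together have $\sigma\approx0.38$ and $\sigma\approx0.63$.

## 7 Discussion

For bounded integrands, the exponent $3/4$ balances two mistakes. A threshold $\tau$ may remove mass that is sampled about $n/\tau$ times and could have been estimated well. This costs a factor of order $n/\tau$. It may instead retain rare weights carrying mass $n^{-1/2}$ that could have been ignored. This costs a factor of order $\tau/n^{1/2}$. The threshold $n^{1/2}$ guards against only the second mistake.

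Regret is not the only relevant criterion. Ionides (2008) also favored $n^{1/2}$ because of asymptotic normality and higher order gains under finite variance. In a numerical example with finite variance, he found that $n^{3/4}$ reduced variance too little. Our results are compatible with that finding, since they concern the largest loss over a range of problems.

We have not determined the sharp constants in Theorems 3 and 5. Theorem 4 concerns equivariant choices of $\psi$ in the average (1), and does not analyze the self-normalized ratio estimator. All the results assume independent draws.

## A More on fixed rules

Write $\lambda=\lambda_n$, and note that $n/\lambda^2=c_pn^{-\theta}$. The sharp constant needs a refinement of the bound $b_D^{2\theta}\le R^\theta$ used in (5).

**Proposition 1.** *In the notation of Section 2, if $b<1/2$ then $b_D^{2\theta}\le c_p\,n^{1-\theta}R/(1-2b)^2$.*

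*Proof.* Let $h_0\ge0$ be supported on $D$, with $\|h_0\|_p\le1$. Choose $\varepsilon$ to be zero on $D$ and $\pm1$ elsewhere, with $E_g[u\varepsilon]=0$. Replacing $\varepsilon$ by $-\varepsilon$ if necessary, we may suppose that $E_g[d\varepsilon]\ge0$. Set $x=\theta^{1/p}$, $y=(1-\theta)^{1/p}$ and $h=xh_0+y\varepsilon$, so that $\|h\|_p\le1$.

The absolute bias for this integrand is at least $xE_g[dh_0]$. Since $u<d$ on $D$, we have $E_g[u1_{D^c}]\ge1-2b$. Hence

$$\mathrm{Var}_g(uh)\ge y^2E_g[u^21_{D^c}]\ge y^2(1-2b)^2.$$

Taking the supremum over $h_0$ and using the weighted arithmetic-geometric mean inequality gives

$$\frac{R}{(1-2b)^2}\ge x^2b_D^2+\frac{y^2}{n}\ge\frac{x^{2\theta}y^{2(1-\theta)}}{\theta^\theta(1-\theta)^{1-\theta}}\,b_D^{2\theta}n^{\theta-1}=\frac{b_D^{2\theta}n^{\theta-1}}{c_p}.\qquad\square$$

*Proof of Theorem 1, lower bounds.* Fix $a\ge2$ and put $s=\psi(a)/a$. We show that the regret is at least

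$$\max\big\{(1-s)^2\,n/a,\ \ s^2(a-2)\,n/\lambda^2\big\}.\tag{7}$$

First take $B=1$ in (6), so that $w\in\{0,a\}$. The untruncated estimator has risk at most $a/n$, while $r(\psi)\ge(1-s)^2$. This gives the first term.

Next put $z=\{\theta/(1-\theta)\}^{1-2/p}\in(0,1]$ and take $B=(z/n)^{q/2}$. Outside $G$, let $w=(1-B)/(1-\pi)\le1$. Consider hard truncation at $1$. For an integrand in the unit ball, write $x=\|h1_G\|_p$ and $y=\|h1_{G^c}\|_p$. The squared bias is at most $x^2z/n$ and the variance is at most $(y^2+1/a)/n$. Hölder's inequality gives $zx^2+y^2\le\kappa$, where $\kappa=(1-\theta)^{2/p-1}\ge1$. Thus $r^*\le\kappa(1+1/a)/n$.

On the other hand, (6) gives $r(\psi)\ge s^2(z/n)^\theta(a-1)/n$. Since $z^\theta/\kappa=c_p$ and $a(a-1)/(a+1)\ge a-2$, we obtain the second term of (7).

Part (i) is trivial if $\lambda<2$. Otherwise, take $a=\lambda$ and use $\max\{s^2,(1-s)^2\}\ge1/4$. The lower bound in (iii) follows by taking $a=3\tau_n$ and $a=\tau_n$. Taking $a=3\max(\tau,1)$ also shows that bounded hard thresholds have regret of order at least $n$.

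*Proof of Theorem 1, upper bounds.* Consider either form of truncation at a level $\tau\to\infty$. Let $v=1-\psi(w)/w$, with $v=0$ when $w=0$. Elementary maximization gives

$$v\le w/\tau,\qquad v^2\le w/U,\qquad \psi^2\le Tw,$$

where $(U,T)=(4\tau,\tau/4)$ for harmonic truncation and $(U,T)=(27\tau/4,\tau)$ for hard truncation. Put $L=\max(n/U,\,nT/\lambda^2)$. Then $L\ge(T/U)^{1/2}n/\lambda\to\infty$. We must show that $r(\psi)\le(1+o(1))LR$, uniformly in $f$, $g$ and $u$. Let $K=(n\wedge\tau)^{1/2}$.

Case (i) $nR>K$. Since $nE_g[v^2]\le n/U\le L$, inequality (3) bounds the squared bias by $(1+o(1))LR$. Also,

$$TR^\theta/n=R\,Tn^{-\theta}(nR)^{\theta-1}\le LR/(c_pK^{1/2}).$$

By (5), the variance is $o(LR)$.

Case (ii) $nR\le K$. Now $b\le(K/n)^{1/2}\to0$. Proposition 1 and (5) bound the variance by $(1+o(1))LR$. Put $m=E_f[v]$, so that $E_g[v^2]\le m/\tau$. Inequality (3) with $h=1$ gives $m\le b+(Vm/\tau)^{1/2}$, whence

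$$m\le2b+V/\tau\le2b+K/\tau\to0.$$

It follows that $nE_g[v^2]=o(n/\tau)=o(L)$. By (3), the squared bias is $o(LR)$. □

*Proof of Theorem 2.* Fix $\tau$ and let $u=w\wedge\tau$. Put $b_h=E_g[dh]$, $x^2=b_h^2+1/n$ and $y^2=\mathrm{Var}_g(uh)/n$, so that $x^2+y^2=r_h(\,\cdot\wedge\tau)+1/n$.

For $v=w/(\lambda+w)$ we have $E_g[v]\le1/\lambda\le n^{-1/2}$ and $nE_g[v^2]\le\rho_n$. Since $E_g[uh]\le1$, the absolute bias of harmonic truncation satisfies

$$E_g[wvh]\le b_h+E_g[v]+\mathrm{Cov}_g(uh,v)\le\sqrt2\,x+\rho_n^{1/2}y.$$

As in Section 2, $\psi\le u+(\lambda d/4)^{1/2}$. Using $h^2\le h$ and $b_h\le n^{1/2}x^2/2$, the standard deviation is at most

$$(y^2+1/n)^{1/2}+\{\lambda b_h/(4n)\}^{1/2}\le(x^2+y^2)^{1/2}+\rho_n^{1/2}x.$$

The triangle inequality in $\mathbb R^2$ bounds the root mean squared error by $(\rho_n^{1/2}+\sqrt3)(x^2+y^2)^{1/2}$. Now minimize over $\tau$.

For the converse, use (6) with $a=\lambda$. If $B=1$, then $r_h^*+1/n\le\lambda/n$ and $r_h(\psi)\ge(1-s)^2$. If $B=n^{-1/2}$, then $r_h^*+1/n\le2/n$ and $r_h(\psi)\ge s^2(\lambda-1)n^{-3/2}$. Since $\lambda^2=2n^{3/2}$, one of the two ratios is at least $(1-1/\lambda)\rho_n$. □

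## B More on selected thresholds

**Proposition 2.** *Let $W_0,\dots,W_k$ be independent, identically distributed and nonnegative, with mean one. Define $Z$ from $W_1,\dots,W_k$ as in Section 4. For every $A\ge1$,*

$$P[W_0>AZ]\le\frac{6}{Ak}.$$

*Proof.* Write $S=\sum_{j=1}^kW_j$ and $Q^2=\sum_{j=1}^kW_j^2$. Since $Q\ge S/\sqrt k$, we have $Z\ge\max(k,S)/\sqrt k$. Hence $Z\ge1$ and $Z^2\ge S$.

Let $Z_j$ be the value of $Z$ when $W_j$ is replaced by $W_0$. Then $Z_j\le Z+W_j+W_0$. By exchangeability and the inequality $1/(Z+y)\ge1/Z-y/Z^2$,

$$kE\Big[\frac{W_0}{Z+W_0}\Big]=\sum_{j=1}^kE\Big[\frac{W_j}{Z_j+W_j}\Big]\ge\sum_{j=1}^kE\Big[\frac{W_j}{Z+2W_j+W_0}\Big]\ge E\Big[\frac SZ-\frac{2Q^2+S}{Z^2}\Big].$$

The last step uses that $W_0$ has mean one and is independent of the pilot. For the same reason, $kE[W_0/Z]=E[k/Z]$. Subtracting, and using $Z=(k-S)_++Q$, gives

$$kE\Big[\frac{W_0^2}{Z(Z+W_0)}\Big]\le E\Big[\frac{(k-S)_+}{Z}+\frac{2Q^2}{Z^2}+\frac S{Z^2}\Big]\le3.$$

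When $W_0>AZ$, the random variable on the left is at least $A^2/(1+A)\ge A/2$. Markov's inequality completes the proof. □

*Proof of Theorem 3, upper bound.* Write $\rho=\rho_{n,k}=(n^q/k)^{1/4}\ge1$ and $A=n/(k\rho)\ge1$, so that $\hat\tau=AZ$. Condition on the pilot. By (4) and Proposition 2, the expected squared conditional bias is at most

$$2R\big(1+nP[W_0>AZ]\big)\le(2+12\rho)R.$$

To bound $E[Z]$, split each pilot weight as $u+d$, noting that $E_g[d]\le b$ and $E_g[u^2]\le V$. This gives $E[(k-S)_+]\le kb+(kV)^{1/2}/2$ and $E[Q]\le kb+(kV)^{1/2}$. By (2), $E[Z]\le\frac72(nkR)^{1/2}$.

Apply (5) with $T=AZ$. The expected conditional variance is at most

$$8R+\frac{2AE[Z]R^\theta}{n}\le8R+\frac{7R}{\rho}\,(n/k)^{1/2}R^{(1-q)/2}\le(8+14\rho)R,$$

where we used $R\ge1/(4n)$. The total is at most $(10+26\rho)R\le36\rho R$.

*Proof of Theorem 3, lower bound.* Write $\rho=\rho_{n,k}$ and set

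$$a=\frac{4n}{\rho\sqrt k}\ge4\sqrt k,\qquad B_0=\frac{n^{-q/2}}4,\qquad B_1=\frac{k^{-1/2}}4,\qquad \pi_j=\frac{B_j}a.$$

In problem $j\in\{0,1\}$, let $w$ equal $a$ with probability $\pi_j$, equal $2$ with probability $(1-B_j)/2$, and equal $0$ otherwise. Use the integrand of (6), with $G=\{w=a\}$. The definition of $\rho$ gives

$$n\pi_1=\rho/16,\qquad n\pi_0\le1/(16\rho),\qquad \pi_0\le\pi_1\le1/(16k).$$

Use no truncation in problem 1, noting that $aB_1\ge1$, and truncate at $2$ in problem 0. The oracle risks then satisfy

$$r_1^*\le\frac{2+aB_1^{1-2/p}}n\le\frac{48B_1^{2/q}}\rho,\qquad r_0^*\le B_0^{2/q}+\frac2n\le33B_0^{2/q}.\tag{8}$$

A draw outside $G$ reports $(h,w)=(0,0)$ or $(0,2)$. Each of these has probability at least $3/8$ in both problems, and its two probabilities differ by at most $B_1/2$. The sum of their geometric means is therefore at least $1-\pi_1-B_1^2/6\ge1-1/(8k)$.

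Let $P_j(\omega)$ be the probability, in problem $j$, of a pilot outcome $\omega$ that avoids $G$. Summing over such outcomes, the Cauchy–Schwarz inequality gives

$$\sum_\omega P_0(\omega)\wedge P_1(\omega)\ge\frac12\Big(\sum_\omega\sqrt{P_0(\omega)P_1(\omega)}\Big)^2\ge\frac12\Big(\frac78\Big)^2>\frac13.\tag{9}$$

Given $\omega$ and any auxiliary randomization, $s=\psi(a)/a$ is the same in both problems. By (6) and (8), the conditional mean squared error divided by the oracle risk is at least $\rho(1-s)^2/48$ in problem 1, and at least $15\rho s^2/33$ in problem 0. These sum to at least $\rho/96$. By (9), the two unconditional ratios sum to at least $\rho/288$. □

*Proof of Theorem 4, lower bound.* For $K>1$, let $w=a$ on a set $G$ of probability $\pi$, and $w=a/K$ elsewhere. Here $a=K/(1-\pi+K\pi)$, so that $w$ has mean one. Use the integrand of (6). With probability $(1-\pi)^k$, every pilot pair is $(0,a/K)$. On this event, equivariance makes $\psi(a)/a$ a possibly random quantity $s_K$ whose distribution does not depend on $\pi$.

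First take $\pi=1/(K+1)$, giving $B=1/2$. Truncation at zero shows that $r^*\le1$. By (6), the regret is at least $(1-\pi)^kKE[s_K^2]/(4n)$. If the regret is finite, it follows that $E[s_K^2]\to0$ as $K\to\infty$.

Next take $\pi=1/(k+1)$. Since $w\le a\le1/\pi$, we have $r^*\le1/(n\pi)$. The regret is therefore at least $n\gamma_kB^{2/q}E[(1-s_K)^2]$. As $K\to\infty$ we have $B\to1$, and this expression tends to $n\gamma_k$.

*Proof of Theorem 4, upper bound.* Let $A=(n/k)^{1/2}$ and $M=\max_jW_j$. Choose a set $F_1$ and a level $t_1\ge0$ such that $g(F_1)=1/k$, with $w\ge t_1$ on $F_1$ and $w\le t_1$ elsewhere. Since $M\le t_1+\sum_j(W_j-t_1)_+$, inequality (4) gives

$$E[M]\le kf(F_1)\le k(1+A)^qR^{q/2}\le4nR^{q/2}.\tag{10}$$

By (5), with $T=AM$, the expected conditional variance is at most $8(1+A)R$.

For the bias, choose $F$ and $t\ge0$ such that $g(F)=1/(Ak)$, with $w\ge At$ on $F$ and $w\le At$ elsewhere. Then $t/k\le f(F)$, and (4) gives $f(F)^{1/q}\le R^{1/2}(1+A^{1/2})$.

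Put $\xi=g(w>M)$. If $M>t$, then $\{w>AM\}\subset F$. If $M\le t$, then $f(w>AM)\le f(w>t)+t\xi$. In both cases,

$$f(w>AM)^{1/q}\le1_{\{M\le t\}}\,f(w>t)^{1/q}+f(F)^{1/q}\max(1,k\xi).\tag{11}$$

With $\pi=g(w>t)$, inequality (4) bounds the $L^2$ norm of the first term by

$$(1-\pi)^{k/2}R^{1/2}\{1+(n\pi)^{1/2}\}\le R^{1/2}\{1+(n\gamma_k)^{1/2}\}.$$

The quantity $E[\xi^2]$ is the probability that two new weights both exceed $M$, so it is at most $2/\{(k+1)(k+2)\}$. The second term of (11) therefore has $L^2$ norm at most $(3R)^{1/2}(1+A^{1/2})$. Since $n\gamma_k\le A^2$, the expected squared conditional bias is at most $\{n\gamma_k+O(A^{3/2})\}R$, with an absolute implied constant. Adding the variance proves the result. □

*Proof of Theorem 5.* For (i), use the two problems in the proof of Theorem 3. Call the estimator $\hat H$, and let $\bar s_j=n^{-1}\sum_iE_j[s_i\mid X_i\in G]$ in problem $j$. The bound (9) also holds for fewer than $k$ draws. Applying it to the draws inspected by each $s_i$ gives $\bar s_0+(1-\bar s_1)\ge1/3$. When $p=\infty$, we have $h=1$ on $G$ in both problems, so dependence on $h(X_i)$ changes nothing.

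If $1-\bar s_1\ge1/6$, the absolute bias in problem 1 is at least $H/6$. By (8), the regret is then at least $\rho/1728$.

Otherwise $\bar s_0\ge1/6$. In problem 0 the summands are nonnegative, so $E[\hat H^2]\ge H^2\bar s_0^2/(n\pi_0)\ge4\rho H^2/9$. Since $E[\hat H]\le H$, the mean squared error is at least $(4\rho/9-1)H^2$. By (8), the regret is at least $(4\rho/9-1)/33$, which exceeds the stated bound.

For (ii), let $M_i=\max_{j\le i}w_j$ and $M_0=0$. Condition each summand on the earlier draws, and split the error into an average of conditional biases and an average of martingale differences. Exchangeability gives $P[w_i>M_{i-1}]\le1/i$. By (4), the first average has $L^2$ norm at most

$$\frac1n\sum_{i=1}^nR^{1/2}\{1+(n/i)^{1/2}\}\le3R^{1/2}.$$

By orthogonality, (5), and (10) with $k=n$, the second has $L^2$ norm at most $2R^{1/2}+(E[M_n]R^\theta/n)^{1/2}\le4R^{1/2}$. The risk is therefore at most $49R$. □
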